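# Finding the Parents and the Markov Blanket of a Target from Unknown Interventions without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider datasets from $n$ experiments on $M$ variables, each of which randomizes an unknown set of variables. Yu, Liu and Li asked when such data reveal the Markov blanket (MB) and the parents of a target. Their answer, like its successors, assumes faithfulness. We remove this assumption for causally sufficient models with positive densities. If the target is never manipulated and each of its children is manipulated at least once, its parents are determined for every choice of mechanisms, and $O(nM^2)$ independence and invariance tests find them. We extend the result to manipulated targets and give conditions under which the whole MB is recovered with its orientations. For arbitrary experiments, we find exactly the variables that the data force to be causes of the target. No parametric form, genericity or observational dataset is required.

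## 1 Introduction

In a causal Bayesian network, the Markov blanket $MB(T)$ of a target $T$ is formed by its parents $pa(T)$, its children $ch(T)$, and its spouses, the other parents of its children. One observational dataset generally cannot tell parents from children. Experiments can, because randomizing a variable cuts it off from its causes. Often, however, the analyst is not told which variables were randomized.

Yu, Liu and Li (2018) studied this situation. Let $\Upsilon_i$ be the unknown set manipulated in experiment $i$, let $\zeta_T$ count the experiments that manipulate $T$, and let $MB_i(T)$ be the blanket of $T$ in dataset $i$. Under faithfulness and causal sufficiency, their main result has two parts:

- $\bigcup_i MB_i(T)=MB(T)$ if no variable is manipulated in every experiment.
- $\bigcap_i MB_i(T)=pa(T)$ if $\zeta_T=0$ and $ch(T)\subseteq\bigcup_i\Upsilon_i$.

The number of tests in their MIMB algorithm is exponential in the size of the candidate neighbourhood of $T$.

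Both formulas fail when effects cancel. With independent standard normal noises, let

$$A=\varepsilon_A,\qquad T=A+\varepsilon_T,\qquad C_j=T+A+\varepsilon_j\quad(j=1,2), \tag{1}$$

and take $\Upsilon_1=\{C_1\}$, $\Upsilon_2=\{C_2\}$. In each log-density, the terms in $at$ coming from $(t-a)^2$ and $(c_j-t-a)^2$ cancel. Thus $MB_1(T)=\{C_2\}$ and $MB_2(T)=\{C_1\}$, and the only parent of $T$ lies in neither blanket. The intersection formula can fail under faithfulness too (Section 6).

This raises three questions:

- Do the data still determine $pa(T)$ and $MB(T)$ when arbitrary cancellations are allowed?
- Can the parents be found when $T$ itself is manipulated?
- Can the search over subsets be avoided?

Our contributions are as follows.

- **Parents.** Under the condition of Yu et al. on the experiments, $pa(T)$ is determined without faithfulness and is found with $O(nM^2)$ tests (Theorems 3 and 5). This is our main result. It extends to $0<\zeta_T<n$ (Corollary 2).
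- **The blanket.** Suppose that, for each edge into a child of $T$, some experiment manipulates exactly one endpoint. Under a mild condition that makes the manipulations detectable, we recover $MB(T)$ and the role of each member with polynomially many tests (Theorem 6).
- **Arbitrary experiments.** We describe all causal graphs compatible with the data, and compute the variables that are ancestors of $T$ in all of them (Theorems 1 and 4).

These results assume positive densities, and they use invariance tests as well as independence tests. If faithfulness is assumed instead, $O(nM)$ independence tests find the parents, even with hidden variables (Theorem 7).

Section 2 covers earlier work and Section 3 fixes notation. Section 4 contains the identification theory and Section 5 the algorithms. Section 6 gives examples and Section 7 concludes.

## 2 Related work

A first group of methods learns a whole graph. Hauser and Bühlmann (2012) characterized interventional Markov equivalence for known targets. He and Geng (2016), Squires et al. (2020) and Jaber et al. (2020) allow unknown targets under versions of faithfulness. Xu et al. (2026) fit linear Gaussian models with unknown hard interventions by integer programming, with an exponential enumeration. Shiragur et al. (2024) need only polynomially many tests, given faithfulness and known targets. Eberhardt et al. (2010) avoid faithfulness for linear models with known targets, and Mazaheri et al. (2026) also use interventions to relax it.

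A second group continues the local approach of Yu et al. MMD-LCS (Wang et al., 2023) orients edges around an unmanipulated target. MILCS (Liu et al., 2026) allows hidden variables and a manipulated target. It assumes faithfulness and returns a sound, partially oriented graph.

A third group uses invariance. ICP (Peters et al., 2016) needs no faithfulness to return a subset of the parents, but it tests exponentially many sets. In example (1) it returns the empty set, because the law of $T$ does not change. Nguyen and Sabuncu (2024) recover all parents when each is downstream of an intervention; their exact method is exponential and their fast one is heuristic. Gu et al. (2024) recover the parents under a nondegeneracy condition on the interventions. This group permits soft interventions, which we do not.

We borrow several ideas. The construction in Lemma 3 and Proposition 1 is the arc reversal of Shachter (1986). Recursive deletion of "removable" variables appears, with a different definition and under faithfulness, in Mokhtarian et al. (2021). Chen et al. (2023) delete sinks across environments in additive noise models. Conditioning on all remaining variables follows Pellet and Elisseeff (2008), and the factors in Theorem 2 are analogous to the c-factors of Tian and Pearl (2002).

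To our knowledge, no earlier result recovers the full parent set from unknown multi-variable interventions for all positive mechanisms. The new step is Lemma 2: any variable that looks like a sink in the data can safely be treated as one.

## 3 Notations and Problem Definition

Let $V$ be a set of $M$ variables, each taking values in a $\sigma$-finite measure space. Dataset $i\in[n]=\{1,\dots,n\}$ has density $P_i$, with marginal $P_i^W$ on $W\subseteq V$. Independence under $P_i$ is written $\perp_i$. We abbreviate $W\setminus\{X\}$ to $W\setminus X$. A *sink* is a vertex without children.

Identities between functions hold almost everywhere. A function is *free of* $X$ if it can be written without the argument $X$. By Fubini's theorem, a function free of each of several variables is free of them jointly.

**Definition 1 (Explanation).** An *explanation* of $P_1,\dots,P_n$ consists of a directed acyclic graph (DAG) on $V$, sets $\Upsilon_1,\dots,\Upsilon_n$, a positive conditional density $k_X(x\mid pa(X))$ for each $X$, and a positive density $q_{i,X}(x)$ for each $X\in\Upsilon_i$, such that

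$$P_i=\prod_{X\in V}\phi_{i,X},\qquad \phi_{i,X}=\begin{cases}k_X,&X\notin\Upsilon_i,\\ q_{i,X},&X\in\Upsilon_i.\end{cases}$$

We call $k_X$ the *mechanism* of $X$ and $c(X)=\{i:X\notin\Upsilon_i\}$ its *signature*. We require that $k_X$ is free of none of the parents of $X$, and that $c(X)\neq\emptyset$. An explanation *on $W$* is an explanation of the marginals $P_i^W$. □

The first requirement says only that a parent is an actual argument of the mechanism. The second says that the experiments are conservative, and it costs nothing in our results on $pa(T)$. Indeed, if $X\ne T$ is always manipulated, we can delete its incoming edges, put $k_X=q_{1,X}$ and remove $X$ from $\Upsilon_1$. This preserves the data and $pa(T)$, and creates no child of $T$.

Two variables are *split* if their signatures differ, that is, if some experiment manipulates exactly one of them. We use two conditions:

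- **(P)** $T$ is split from each of its children.
- **(B)** Each child of $T$ is split from each of its own parents.

Condition (B) implies (P). When $\zeta_T=0$, (P) is exactly the condition $ch(T)\subseteq\bigcup_i\Upsilon_i$ of Yu et al.

**Definition 2 (Interaction).** Distinct variables $X,Y$ *interact* in a positive function $f$ if $f$ cannot be written as $gh$, with $g$ positive and free of $X$, and $h$ positive and free of $Y$. We write $f\sim f'$ if $f/f'$ is a product of positive functions of one variable each. □

Three elementary facts will be used throughout.

- **(F1)** Whether $X,Y$ interact in $f$ is unchanged if $f$ is inverted, or multiplied by a function in which they do not interact. In particular, $\sim$ preserves interactions.
- **(F2)** If $k$ is a positive conditional density of $Y$, then $X,Y$ interact in $k$ exactly when $k$ is not free of $X$. For if $k=gh$ as above, integration over $y$ gives $h=1/\int g\,dy$, which is free of $X$. The converse is immediate.
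- **(F3)** $X,Y$ interact in $P_i^W$ exactly when $X\not\perp_iY\mid W\setminus\{X,Y\}$. This follows by applying (F1) and (F2) to $P_i(Y\mid W\setminus Y)$.

In particular, $MB_i(T)$ is the set of variables that interact with $T$ in $P_i$.

**Definition 3 (Removable variable).** For $X\in W$, let
$$s_W(X)=\{i: X\not\perp_i W\setminus X\}.$$
We call $X$ *removable from $W$* if $P_i(X\mid W\setminus X)$ is the same for all $i\in s_W(X)$. In that case, $N_W(X)$ is the set of variables in $W\setminus X$ on which this common conditional depends. If $s_W(X)=\emptyset$, then $N_W(X)=\emptyset$. □

Definition 3 refers only to the data. A *test* decides either a conditional independence in one dataset or the equality of a conditional distribution in two datasets. Like Yu et al., we assume that tests are answered correctly. Except in Theorem 7, our only other standing assumption is that the true model is an explanation.

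**Problem Definition.** We are given $T$ and the datasets, but not the sets $\Upsilon_i$.

- Task 1: find conditions such that all explanations satisfying them agree on $pa(T)$, or on $MB(T)$.
- Task 2: compute these sets with polynomially many tests.

## 4 Can we find the true parents without faithfulness?

### 4.1 What all explanations have in common

**Lemma 1.** Fix an explanation and a topological order. Suppose a set $A$ contains a child of $X$, and let $C$ be the last such child. Then $X$ and $C$ interact in $\prod_{Y\in A}k_Y^{e_Y}$ for any exponents $e_Y\in\{1,-1\}$.

**Proof.** If $Y$ precedes $C$, then $k_Y$ is free of $C$. If $Y\in A$ follows $C$, then $Y$ is neither $X$ nor a child of $X$, so $k_Y$ is free of $X$. By (F2), $X$ and $C$ interact in $k_C$. Now apply (F1). □

**Lemma 2.** Fix an explanation on $W$. Let $X\in W$ and $s=s_W(X)$.

1. The set $s$ is the union of the signatures of the children of $X$, together with $c(X)$ if $X$ has a parent.
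2. If $X$ is a sink, it is removable and $N_W(X)=pa(X)$.
3. If $X$ is removable, every child of $X$ has signature $s$, and $\phi_{i,X}$ is the same for all $i\in s$. If $X$ also has a parent, then $c(X)=s$.

**Proof.** Suppose $i\in c(C)$ for some child $C$. We have $P_i^W\sim\prod_{Y:\,i\in c(Y)}k_Y$, so by Lemma 1 some child interacts with $X$ in $P_i^W$. Hence $i\in s$. For every other $i$, we have $P_i(X\mid W\setminus X)=\phi_{i,X}$. This depends on another variable exactly when $i\in c(X)$ and $X$ has a parent. Parts 1 and 2 follow.

For part 3, take $i,j\in s$. By removability, $P_i^W/P_j^W$ is free of $X$. Also
$$P_i^W/P_j^W\sim\prod_{Y\in A}k_Y^{\pm1},$$
where $A$ consists of the variables whose signature contains exactly one of $i,j$. By Lemma 1, $A$ contains no child of $X$. So the signature of a child contains all of $s$ or none of it. By part 1 it is a nonempty subset of $s$, and therefore equals $s$.

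The factors of the children thus cancel in $P_i^W/P_j^W$, so $\phi_{i,X}/\phi_{j,X}$ is free of $X$. Both functions integrate to one over $x$, so they are equal. If $X$ has a parent, then $\emptyset\ne c(X)\subseteq s$, and the common factor is $k_X$. This is not a function of $x$ alone, so $X$ is unmanipulated for all $i\in s$. □

A removable variable need not be a sink, and it may be a common cause. Nevertheless, integrating it out keeps us within the model class.

**Lemma 3.** Fix an explanation on $W$ and a topological order. Let $X$ be removable and $s=s_W(X)$. There is a *reduced explanation* on $W\setminus X$ with the following properties.

1. The order remains topological, and all signatures are unchanged.
2. Only the mechanisms of the children of $X$ can change. Their new mechanisms involve only variables that occur in the old mechanisms of $X$ and its children.
3. For nonempty $t\subseteq[n]$, put $F_t=\prod_{Y:\,c(Y)=t}k_Y$, and define $F_t'$ likewise in the reduced explanation. Then $F_t\sim F'_t$ for $t\neq s$, and $F_s\sim F'_s\,P_i(X\mid W\setminus X)$ for $i\in s$.

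**Proof.** If $s=\emptyset$, then $X$ is isolated by Lemma 2, and we delete it. Otherwise let $\phi$ be the common value of $\phi_{i,X}$ for $i\in s$. List the children in order as $C_1,\dots,C_m$, where $m\ge0$, and put
$$h_j=\int \phi\prod_{l\le j}k_{C_l}\,dx,\qquad k'_{C_j}=h_j/h_{j-1}.$$
Then $h_0=1$ and $\int h_j\,dc_j=h_{j-1}$. So $k'_{C_j}$ is a positive conditional density of $C_j$ given variables that precede it. Use these new mechanisms, keep all other factors, and let the actual arguments of each mechanism be its parents.

For $i\in s$, all the children are unmanipulated. Integrating out $X$ replaces $\phi\prod_l k_{C_l}$ by $h_m=\prod_l k'_{C_l}$. For $i\notin s$, all the children are manipulated, so integration only removes $\phi_{i,X}$. We therefore have an explanation with properties 1 and 2.

Either $c(X)=s$ and $k_X=\phi$, or $X$ has no parent and both $k_X$ and $\phi$ are functions of $x$ alone. In both cases $F_t\sim F_t'$ for $t\ne s$, and
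$$F_s/F_s'\sim\phi\prod_l k_{C_l}\Big/h_m=P_i(X\mid W\setminus X)\qquad(i\in s).\quad\square$$

A *run* starts from $W=V$ and repeatedly deletes a removable variable. It is *complete* when $W=\emptyset$. Lemma 3 lets us reduce any explanation along any run.

**Theorem 1.** Every run can be completed. Each complete run yields an explanation in which the reverse deletion order is topological and a variable $X$ deleted from $W$ has parents $N_W(X)$. Its signature is $s_W(X)$ if this set is nonempty. Otherwise it may be any nonempty set of datasets on which the marginal $P_i(X)$ is constant. The DAG of every explanation arises in this way.

**Proof.** At each stage the reduced explanation has a sink, which is removable. So the run can continue.

Given a complete run, factor each $P_i$ by the chain rule in reverse deletion order. The factor $P_i(X\mid W\setminus X)$ is a common conditional for $i\in s_W(X)$, which we take as $k_X$. For other $i$ it equals $P_i(X)$, which we take as $q_{i,X}$. If $s_W(X)=\emptyset$, we take as $k_X$ the common marginal on the chosen signature.

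Conversely, given an explanation, delete its variables in reverse topological order. Each is a sink when deleted, so Lemma 2 shows that the run returns its DAG. □

The data give only $n$ relations $P_i\sim\prod_{t\ni i}F_t$ among $2^n-1$ unknown factors. Acyclicity makes these relations sufficient.

**Theorem 2.** For each nonempty $t\subseteq[n]$, the factor $F_t$ is the same in all explanations, up to $\sim$. Hence the data determine
$$B_t(T)=\{X: X\text{ and }T\text{ interact in }F_t\}.$$
In every explanation,
$$\bigcup_i MB_i(T)\subseteq\bigcup_t B_t(T)\subseteq MB(T).$$

**Proof.** Fix one complete run and reduce an arbitrary explanation along it. By Lemma 3, $F_t$ is equivalent to the product of the common conditionals of the variables deleted with $s_W(X)=t$. This product depends only on the data and the run.

The first inclusion follows from $P_i\sim\prod_{t\ni i}F_t$ and (F1). The second holds because no mechanism involves both $T$ and another variable outside $MB(T)$. □

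### 4.2 The target is never manipulated: $\zeta_T=0$

**Theorem 3.** Every explanation satisfying (P) has
$$pa(T)=B_{c(T)}(T).$$
In particular, all explanations with $\zeta_T=0$ and $ch(T)\subseteq\bigcup_i\Upsilon_i$ have the same parent set $B_{[n]}(T)$, even when their graphs and manipulated sets differ.

**Proof.** By (P), $F_{c(T)}/k_T$ is free of $T$. By (F1) and (F2), the variables interacting with $T$ in $F_{c(T)}$ are therefore exactly its parents. If $\zeta_T=0$, then $c(T)=[n]$, and Theorem 2 applies. □

No ancestor of $T$ has to be manipulated. Moreover, since no distribution is exceptional, near-cancellations do not obstruct uniform consistency.

**Corollary 1.** Fix finite state spaces, $n$ and $\epsilon>0$. Consider explanations with $\zeta_T=0$ that satisfy (P) and have all entries of all $k_X$ and $q_{i,X}$ at least $\epsilon$. Suppose that, for each parent of $T$, some change of that parent alone changes an entry of $k_T$ by at least $\epsilon$. With $N$ independent samples per dataset, some estimator of $pa(T)$ errs with probability at most $ae^{-bN}$. The constants $a,b>0$ depend only on the state spaces, $n$ and $\epsilon$.

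**Proof.** Let $\mathcal P_S$ be the set of tuples $(P_1,\dots,P_n)$ generated by such explanations with $pa(T)=S$. Fix an order and the sets $\Upsilon_i$, and regard each mechanism as a table indexed by all preceding variables. The stated inequalities are closed conditions. So are the conditions that $k_T$ involves only $S\cup\{T\}$, and that $k_Y$ is free of $T$ whenever $Y\ne T$ and $c(Y)=[n]$.

Thus $\mathcal P_S$ is a finite union of continuous images of compact sets. By Theorem 3 the sets $\mathcal P_S$ are disjoint, so the nonempty ones are at distance at least some $\delta>0$ in the maximum norm. Choose the set nearest to the empirical frequencies. This choice is correct if every frequency has error below $\delta/2$. Hoeffding's inequality and a union bound finish the proof. □

This argument does not give an explicit $b$ or an efficient estimator.

### 4.3 The target is sometimes manipulated: $0<\zeta_T<n$

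Theorem 3 still applies, but $c(T)$ must now be learned. For a variable $X$, continue a run as long as possible without deleting $X$, and call the remaining set $K(X)$.

**Theorem 4.**

1. $K(X)\setminus X$ is exactly the set of variables that are proper ancestors of $X$ in every explanation. In particular, it does not depend on the run.
2. If $K(X)\ne\{X\}$, every explanation has $c(X)=s_{K(X)}(X)$.
3. If $K(X)=\{X\}$, then in every explanation $P_i(X)$ is constant over $i\in c(X)$. Moreover, for each $i$ some explanation has $pa(X)=\emptyset$ and $c(X)=\{i\}$.

**Proof.** Write $K=K(X)$. Take any explanation with any topological order, and reduce it along the run. Sinks are removable, so $X$ is the only sink of the reduced explanation. Hence $X$ is the last member of $K$ in the order. As the topological order was arbitrary, every member of $K\setminus X$ is an ancestor of $X$ in the original DAG.

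Conversely, $X$ is removable from $K$. Delete it next and complete the run. Theorem 1 gives an explanation in which all variables outside $K$ follow $X$. This proves part 1.

If $K\ne\{X\}$, the unique sink $X$ has a parent in the reduced explanation. Lemma 2 gives $s_K(X)=c(X)$, and reduction preserves signatures. If $K=\{X\}$, the reduced mechanism of $X$ equals $P_i(X)$ for all $i\in c(X)$. The last claim follows from Theorem 1. □

So, for $n\geq2$, the data alone determine $c(X)$ if and only if $K(X)\ne\{X\}$. By part 3, this holds whenever the marginal of $X$ differs between two datasets in which $X$ is unmanipulated.

When $K(X)=\{X\}$, further information is necessary. By part 3, knowing either of the following suffices.

- **(R1)** $1\in c(X)$, and every $q_{i,X}$ differs from $P_1(X)$. Then $c(X)=\{i:P_i(X)=P_1(X)\}$.
- **(R2)** $|c(X)|\ge2$, and every $q_{i,X}$ differs from $P_j(X)$ for all $j\ne i$. Then $c(X)=\{i:P_i(X)=P_j(X)\text{ for some }j\ne i\}$.

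Condition (R1) suits a study with an observational dataset, while (R2) needs no reference dataset. We call $c(X)$ *recoverable* if $K(X)\ne\{X\}$, or if a specified one of (R1) and (R2) is known to hold. Theorems 3 and 4 now give the following.

**Corollary 2.** If $\zeta_T<n$, (P) holds and $c(T)$ is recoverable, then $pa(T)$ is determined. □

### 4.4 Discussion

If $\zeta_T=n$, the mechanism of $T$ occurs in no dataset, so its parents cannot be learned. The splitting conditions cannot simply be dropped either.

**Proposition 1.** Suppose an explanation has an edge $X\to Y$ with $c(X)=c(Y)$, and no other directed path from $X$ to $Y$. Then another explanation, with the same sets $\Upsilon_i$, has the edge $Y\to X$.

**Proof.** Contracting the edge leaves an acyclic graph, so some topological order places $X$ immediately before $Y$. Swap the two and put
$$k'_Y=\int k_Xk_Y\,dx,\qquad k'_X=k_Xk_Y/k'_Y.$$
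The product is unchanged, and the two mechanisms are used in the same datasets. By (F1) and (F2), $k'_X$ depends on $Y$. □

Table 1 summarizes the results of this section and the next.

**Table 1.** What is recovered without faithfulness.

| Conditions | Recovered | Tests |
|---|---|---|
| None | Ancestors of $T$ common to all explanations | $O(nM^2)$ |
| $\zeta_T=0$ and (P) | $pa(T)$ | $O(nM^2)$ |
| $\zeta_T<n$, (P), $c(T)$ recoverable | $pa(T)$ | $O(nM^2+n^2)$ |
| (B), all signatures recoverable | Parents, children and spouses | $O(nM^3+n^2M)$ |

## 5 The PEEL algorithms

### 5.1 A baseline

The baseline performs any complete run and returns the explanation of Theorem 1. It is correct about every feature on which all explanations agree. It does not use (P) or (B), however, and may delete a true parent before $T$. The next two algorithms restrict the deletions to prevent this.

### 5.2 The proposed algorithms

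**Algorithm 1 (PEEL-PA).** The input is $T$ and its signature $c$, which is $[n]$ if $\zeta_T=0$. Set $W=V$, and repeatedly perform the first applicable step.

1. If some removable $X\neq T$ has $s_W(X)\ne c$ or $T\notin N_W(X)$, delete it.
2. If $T$ is removable and $s_W(T)\in\{\emptyset,c\}$, return $N_W(T)$.
3. Delete any removable $X\ne T$.

**Algorithm 2 (PEEL-MB).** The input is $T$ and all signatures, obtained as in Section 4.3. Set $W=V$.

1. Look for a removable $X\ne T$ with $s_W(X)\in\{\emptyset,c(X)\}$ such that (i) $T\notin N_W(X)$, or (ii) no member of $N_W(X)$ has signature $c(X)$. If there is none, go to step 3.
2. If $T\in N_W(X)$, record $X$ as a child of $T$ with parent set $N_W(X)$. In either case, delete $X$ and go to step 1.
3. Return $N_W(T)$ as $pa(T)$, together with the records.

**Tracing the algorithms.** In example (1), $c=\{1,2\}$. The variables $C_1$ and $C_2$ are removable, with $s_W$ equal to $\{2\}$ and $\{1\}$, so Algorithm 1 deletes both. Then $A$ is removable, but $s_W(A)=c$ and $T\in N_W(A)$. Step 2 therefore returns $\{A\}$. Algorithm 2 makes the same deletions and also records $pa(C_1)=pa(C_2)=\{A,T\}$.

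### 5.3 Correctness

**Theorem 5.** Suppose the true model has $c(T)=c$.

1. Algorithm 1 terminates and returns the parent set of $T$ in some explanation with $c(T)=c$. So it is correct whenever the data and $c$ determine $pa(T)$.
2. If the true model satisfies (P), Algorithm 1 returns the true $pa(T)$.

**Proof.** Reduce the true explanation along the run. Graphical terms refer to the current reduced explanation, in which $T$ always has signature $c$.

(1) If $T$ is a sink, the condition of step 2 holds by Lemma 2. So whenever step 3 is reached, there is a sink other than $T$, and it is removable. Hence the algorithm terminates.

At termination, delete $T$ and complete the run. Theorem 1 gives an explanation with the returned parent set. If $s_W(T)=c$, it assigns signature $c$ to $T$. If $s_W(T)=\emptyset$, then $T$ has no parent in the reduced explanation. Thus $P_i(T)$ is constant on $c$, and we may choose signature $c$.

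(2) We show that step 1 preserves the following invariant: $T$ has its original mechanism, and no child of $T$ has signature $c$. Let step 1 delete $X$, and put $s=s_W(X)$. By Lemma 2, all children of $X$ have signature $s$.

If $s\ne c$, Lemma 3 changes no mechanism of signature $c$. The invariant is preserved.

If $s=c$, then $T\notin N_W(X)$. The variable $X$ has no parent or has signature $c$, so it is not a child of $T$. Its children have signature $c$, so they are not children of $T$ either. If $T$ were a child of $X$, then for $i\in c$ the only factor of $P_i^W$ involving both $X$ and $T$ would be $k_T$. By (F1)–(F3), this would give $T\in N_W(X)$. So $T$ is not a child of $X$, and the mechanisms of $X$ and all its children are free of $T$. By Lemma 3 the invariant is preserved.

Suppose now that $T$ is not a sink, and choose a sink $X$ among its proper descendants. By Lemma 2, $X$ is removable, $s_W(X)=c(X)$ and $N_W(X)=pa(X)$. By the invariant, $c(X)\ne c$ or $T\notin pa(X)$. So step 1 applies.

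When step 1 first fails, $T$ is therefore a sink with its original mechanism. Step 2 then returns its original parents. □

**Theorem 6.** Suppose (B) holds and all signatures are recoverable. Then Algorithm 2 returns $pa(T)$, $ch(T)$ and the parent set of every child of $T$. It thus recovers $MB(T)$ and the role of each member.

**Proof.** Reduce the true explanation along the run. We maintain the following invariant:

- $T$ and its surviving original children have their original mechanisms, and no other mechanism involves $T$.
- The records list exactly the deleted original children, with their original parents.

Let $X$ be selected. By Lemma 2, every child of $X$ has signature $s_W(X)=c(X)$. By (B), no child of $X$ is then a child of $T$. So a mechanism can involve both $X$ and $T$ only if they are adjacent. In that case exactly one does, namely $k_X$ or $k_T$, and by Lemma 2 it occurs in $P_i^W$ for all $i$ in the nonempty set $s_W(X)$. Hence $T\in N_W(X)$ exactly when $X$ and $T$ are adjacent.

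Suppose $T\notin N_W(X)$. Then the mechanisms of $X$ and its children are free of $T$. Lemma 3 changes no mechanism involving $T$ and creates none. Nothing is recorded, and the invariant is preserved.

Suppose $T\in N_W(X)$, so that (ii) holds. If $X$ had children, Lemma 1 would put the last one in $N_W(X)$. That child has signature $c(X)$, contradicting (ii). So $X$ is a sink and $N_W(X)=pa(X)$. It is therefore an original child of $T$ and is recorded correctly. Its deletion changes no other mechanism.

Finally, if $T$ is not a sink, choose a sink $X$ among its proper descendants. It is removable, with $s_W(X)=c(X)$ and $N_W(X)=pa(X)$. It satisfies (i) if it is not a child of $T$, and (ii), by (B), if it is. So at step 3, $T$ is a sink. All its children have been recorded, and $N_W(T)$ is its original parent set. □

### 5.4 Complexity

Computing $s_W(X)$ and deciding removability takes at most $2n-1$ tests. One more test decides whether $T\in N_W(X)$. One test against the set of variables with signature $c(X)$ decides (ii). Each round examines at most $M$ variables and lists at most one set $N_W(X)$ in full, using fewer than $M$ further tests.

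There are at most $M$ rounds. Thus the baseline, both algorithms and the computation of one set $K(X)$ each use $O(nM^2)$ tests. Applying (R1) or (R2) to one variable adds at most $n^2$ tests. This gives Table 1, with no bound on the degrees of the graph.

### 5.5 A variant under faithfulness

The next result uses neither positivity nor invariance tests, so it covers the original assumptions of Yu et al. Its screening step is related to the proxy v-structures of Shiragur et al. (2024). A similar condition on the children appears in Gu et al. (2024).

**Theorem 7.** Let the causal DAG contain $V$ and possibly hidden variables, with $pa(T)\subseteq V$ and all $\Upsilon_i\subseteq V\setminus T$. Suppose the independences in each $P_i$ are exactly the d-separations among $V$ in the post-intervention DAG $G_i$. Suppose each child of $T$ is manipulated in some experiment, or descends from a child that is. Put
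$$I_i=\{X\in V\setminus T:X\perp_iT\},$$
$$R=\{X\in V\setminus T: X\notin I_i\text{ and }X\perp_i I_i\text{ for all }i\}.$$
Then $pa(T)=\{X\in R:X\not\perp_1T\mid R\setminus X\}$. Computing this set takes at most $(2n+1)(M-1)$ independence tests.

**Proof.** Count each vertex as its own ancestor. Two disjoint sets are marginally dependent in $P_i$ exactly when they have a common ancestor in $G_i$.

A parent $X$ of $T$ is not in $I_i$. A common ancestor of $X$ and a member of $I_i$ would also be an ancestor of $T$, which is impossible. Hence $pa(T)\subseteq R$.

Let $Y\in V$ be a proper descendant of $T$. Some directed path from $T$ to $Y$ meets some $\Upsilon_i$. Let $Z$ be its last vertex in $\Upsilon_i$. In $G_i$, the vertex $Z$ has no parent and is not an ancestor of $T$, so $Z\in I_i$. It is an ancestor of $Y$ in $G_i$, so $Y\notin R$.

Thus $R$ contains all parents and no descendants of $T$. The Markov condition gives $X\perp_1T\mid R\setminus X$ for each $X\in R\setminus pa(T)$. Faithfulness gives dependence for each parent. □

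## 6 Examples

We report exact calculations only. All noises $\varepsilon$ are independent and standard normal.

**The intersection formula can fail under faithfulness.** Take $T\to C_1\leftarrow A$ and $T\to C_2\leftarrow A$, with $\Upsilon_1=\{C_1\}$ and $\Upsilon_2=\{C_2\}$. The hypotheses stated by Yu et al. (2018) hold. Yet $A$ is a spouse in both datasets, so $MB_1(T)\cap MB_2(T)=\{A\}$, while $pa(T)=\emptyset$. Algorithm 1 and Theorem 7 both return $\emptyset$.

**The weaker condition of Theorem 7 is insufficient without faithfulness.** Let $\Upsilon_1=\emptyset$ and $\Upsilon_2=\{C,Z\}$. Consider the model
$$T=\varepsilon_T,\quad C=T+\varepsilon_C,\quad Z=C-T+\varepsilon_Z,\quad U=T+Z+\varepsilon_U,$$
and the model
$$Z=\sqrt2\,\varepsilon_Z,\quad U=Z+\sqrt2\,\varepsilon_U,\quad T=\frac{U-Z}{2}+\frac{\varepsilon_T}{\sqrt2},\quad C=T+\frac Z2+\frac{\varepsilon_C}{\sqrt2}.$$
Apply the identity $w^2+(v-w)^2=v^2/2+2(w-v/2)^2$ with $(w,v)=(c-t,z)$ and with $(w,v)=(t,u-z)$. It shows that the products $k_Ck_Z$ and $k_Tk_U$ agree in the two models. With the same intervention densities, the models therefore generate the same data.

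In both, each child of $T$ is manipulated or descends from a manipulated child. But $pa(T)=\emptyset$ in the first and $pa(T)=\{U,Z\}$ in the second. So (P) cannot be relaxed to that condition in Theorem 3.

## 7 Conclusion and future work

For positive, causally sufficient models, manipulating each child of an unmanipulated target once determines its parents, whatever cancellations occur and although the manipulated variables are unknown. Polynomially many tests find the parents and, under the conditions of Theorem 6, the oriented Markov blanket.

Our tests condition on large sets, and we have not studied the finite-sample behaviour of the algorithms. We also leave open whether independence tests alone suffice without faithfulness, and how far Theorem 3 extends to hidden variables.
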